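# Unrealizable Learning from an Arbitrary Teacher

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Learning from an arbitrary teacher with binary output is reduced to learning from a noisy teacher with $d$ units, where $d$ does not depend on the size of the original teacher. For any input distribution, any bounded loss and students built from a bounded number of units, the free energy per example changes by $O(d^{-1/2})$ at fixed positive temperature. A whole student may count as one unit. For students with $N$ binary weights and $\alpha N$ examples the reduction holds down to zero temperature, with error $O(1/\ln d)$.

For Gaussian inputs in dimension $N$ the training sets themselves can be coupled. The $n$ labels are identical, and for $n\ge d^2\ln^2N$ the input matrices differ by $O(\sqrt{n/d})$ in operator norm. This order is optimal. A coupling in a weaker norm is found for uniform binary inputs and for Lipschitz images of Gaussian inputs. It applies to any two teachers that give nearly the same generalization error to every perceptron.

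For Gaussian inputs the results give, for every teacher, the critical capacity of the continuous perceptron and its learning curve under a convex Lipschitz loss with weight decay.

## 1. Introduction

The statistical mechanics of learning describes a student network trained on $n$ random examples labelled by a teacher [2]. The rule is unrealizable when no student reproduces the teacher. Sporre [1] studied two such problems, a perceptron and a tree committee machine with Ising weights, each taught by a bigger machine of its own type. In those models the surplus units add independent Gaussian terms to the local fields, so the big teacher is a small teacher with noise.

For a general teacher there is no such term. What the student misses may be a deterministic function of the very inputs it sees. Moreover, with $n=\alpha N$ examples and $N$ weights the student fits details of the training set, so it is not enough to compare averages for one student at a time.

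Exact theories therefore usually *assume* that the label depends on a few projections of the input and on independent noise [3, 4]. The universality theorems [5, 6] relax the distribution of the inputs but keep this form of the teacher. The replacement of a complicated teacher by noise has been justified in special cases, such as regression with square loss [7] and Bayes-optimal learning of deep random networks with smooth odd activations [8].

Here the replacement is proved for **every** teacher with binary output. Nothing is assumed about its size, architecture or smoothness, and its weights need not be random. There are three main results.

- Theorem 1 compares free energies, for arbitrary inputs and bounded losses.
- Theorem 2 couples the two training sets in operator norm, at the optimal rate, for Gaussian inputs.
- Theorem 3 treats uniform binary inputs and Lipschitz images of Gaussian inputs. It shows that the generalization errors of single perceptrons determine the training set up to a small perturbation.

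Several tools are borrowed. Lemma 1 is a regularity lemma of a known kind [9, 10, 11], with a maximal set chosen as in [12]. Such lemmas give a simple model of the labels that passes prescribed tests on one example, which is also the subject of outcome indistinguishability [13]. Examples are exchanged one at a time, in the Lindeberg manner familiar from [5, 6]. The couplings use Talagrand's transport inequality [14] and the minimax description of the largest eigenvalue of a displacement covariance [15]. To my knowledge the three theorems, and their consequences for arbitrary teachers, are new.

The free energy is considered in section 2.1, Gaussian inputs in section 2.2 and other inputs in section 2.3. Section 3 applies the results to the Ising perceptron (3.1), the tree committee machine (3.2) and the continuous perceptron (3.3). Appendix A constructs the coupling of Theorem 3, and appendix B derives the formulas of section 3.3.

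## 2. An Arbitrary Teacher with Binary Output

An example is a pair $(\xi,\tau)$, with input $\xi$ and label $\tau=\pm1$. The teacher is specified by
$$f(\xi)=\mathbb E[\tau\mid\xi],$$
which can be any measurable function with values in $[-1,1]$. Inputs that only the teacher sees, as in [1], are averaged into $f$. A training set consists of $n$ independent examples. Below, $C$ denotes absolute constants, $\|\cdot\|$ is the operator norm, $I$ is mutual information, and $\operatorname{sgn}0=-1$.

Fix any family $\mathcal U$ of measurable real functions of $\xi$, called *units*. They may be linear forms, perceptrons or complete networks. For a finite set $S\subset\mathcal U$ the *reduced teacher* is
$$f_S=\mathbb E[\tau\mid u(\xi),\,u\in S].\tag{2.1}$$
It evaluates the units in $S$ and draws a label $\tau'$ with mean $f_S(\xi)$, using fresh noise for each example. Inside $I$, a set of units stands for their values.

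**Lemma 1.** *Let $d\ge1$ be an integer and $\theta=(\ln2)/d$. There is a set $S$ of at most $d$ units such that*
$$I(\tau;T\mid S)\le\theta|T|\quad\text{for every finite }T\subset\mathcal U.\tag{2.2}$$

*Proof.* Consider the sets with $I(\tau;S)\ge\theta|S|$. The empty set is one of them, and all have $|S|\le d$ because $I(\tau;S)\le\ln2$. Take one of largest size. If $T$ is nonempty and disjoint from $S$, then $I(\tau;S\cup T)<\theta(|S|+|T|)$, and subtraction gives (2.2). Units already in $S$ add no information. ∎

### 2.1. The Free Energy

Let the students $w$ have a prior probability $\rho$, independent of the training set, and a jointly measurable loss $\ell_w(\xi,\tau)\in[0,1]$. Suppose that each $\ell_w$ depends on $\xi$ through at most $r$ units, which may vary with $w$. The training energy, generalization error and free energy per example are
$$E(w)=\sum_{\mu=1}^n\ell_w(\xi^\mu,\tau^\mu),\qquad \epsilon_g(w)=\mathbb E\,\ell_w(\xi,\tau),\qquad F=-\frac1{\beta n}\ln\int e^{-\beta E}d\rho .$$
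Primes denote the same quantities for the reduced teacher.

**Theorem 1.** *For any input distribution and any teacher, let $S$ be given by Lemma 1. Then $|\epsilon_g(w)-\epsilon_g'(w)|\le\sqrt{r/d}$ for every $w$. For all $n$, $\rho$ and $0<\beta<\infty$,*
$$|\mathbb EF-\mathbb EF'|\le\sqrt{re^\beta/d}.\tag{2.1.1}$$
*If $\rho$ is uniform on at most $2^N$ students, $n=\alpha N$ and $d>r$, then for all $0<\beta\le\infty$,*
$$|\mathbb EF-\mathbb EF'|\le\Big(\frac rd\Big)^{1/4}+\frac{2\ln2}{\alpha\ln(d/r)},\tag{2.1.2}$$
*where $F=\min E/n$ at $\beta=\infty$.*

*Proof.* The relative entropy of the law of $(\tau,S,T)$ with respect to that of $(\tau',S,T)$ is $I(\tau;T\mid S)$. Any $k$ students use at most $kr$ units. By (2.2) and Pinsker's inequality, the joint laws of their $k$ losses under the two teachers are within total variation distance $\sqrt{kr/d}$. The case $k=1$ gives the first claim.

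Now change the teacher in one example at a time. Let $\langle\cdot\rangle$ be the Gibbs average formed from the other $n-1$ examples. The example being changed contributes
$$\ln\langle e^{-\beta\ell_w}\rangle=-\sum_{k\ge1}\frac1k\Big\langle\prod_{a=1}^k\big(1-e^{-\beta\ell_{w_a}}\big)\Big\rangle$$
to the logarithm of the partition function. The replicas $w_a$ are independent of this example, and the product lies in $[0,b^k]$ with $b=1-e^{-\beta}$. The mean contribution therefore changes by at most
$$\sqrt{\frac rd}\sum_{k\ge1}\frac{b^k}{\sqrt k}\le\sqrt{\frac rd}\Big(\sum_{k\ge1}\frac{b^k}k\Big)^{1/2}\Big(\sum_{k\ge1}b^k\Big)^{1/2}=\sqrt{\frac rd\,\beta(e^\beta-1)}.$$
Summing over the examples, dividing by $\beta n$ and using $e^\beta-1\le\beta e^\beta$ gives (2.1.1).

Put $\beta_0=\frac12\ln(d/r)$. For $\beta\le\beta_0$, (2.1.2) follows from (2.1.1). For $\beta\ge\beta_0$ it follows from the bounds
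$$F_{\beta_0}-\frac{\ln2}{\alpha\beta_0}\le\frac{\min E}n\le F_\beta\le F_{\beta_0},$$
which hold for both teachers. ∎

The order $d^{-1/2}$ in (2.1.1) cannot be improved. Let the teacher be the majority of $2d+1$ uniform bits, and let the units be the bits. A student that copies a bit outside $S$ has error $1/2$ for the reduced teacher. For the true teacher its error is $\frac12-\frac12\binom{2d}d4^{-d}\le\frac12-\frac1{4\sqrt d}$. Now let $\rho$ be concentrated on this student.

The same $S$ serves for all priors, so the theorem also compares the Gibbs measures $G$ and $G'$. One example changes $F$ by at most $1/n$, so $F$ has variance at most $1/n$. Apply the theorem to $\rho$, and to $\rho$ conditioned on a deterministic set $\mathcal A$ of positive prior mass. At fixed $\beta$, as $n\to\infty$ and $d/r\to\infty$,
$$\frac1n\ln G(\mathcal A)-\frac1n\ln G'(\mathcal A)\to0\quad\text{in probability}.\tag{2.1.3}$$
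Thus, whenever the generalization error concentrates exponentially under one Gibbs measure, it concentrates at the same value under the other. The same holds for overlaps, since a pair of students can be treated as one student with $2r$ units.

### 2.2. Gaussian Inputs

Free energies do not determine the energy of individual students or the behavior of algorithms. A stronger statement is obtained by constructing the two training sets on one probability space.

Let $\xi$ be standard Gaussian in $\mathbb R^N$, $N\ge2$, and let the units be the linear forms. The set $S$ of Lemma 1 spans a subspace $V$ with $\dim V\le d$. The reduced teacher is $f_V=\mathbb E[\tau\mid P_V\xi]$, where $P_V$ is the orthogonal projection. Let $X$ be the $n\times N$ matrix with rows $\xi^\mu$.

**Theorem 2.** *For every teacher there is a triple $(\xi,\xi',\tau)$ such that $(\xi,\tau)$ is an example of $f$, $(\xi',\tau)$ is an example of $f_V$, $P_V\xi=P_V\xi'$, and $\Delta=\xi-\xi'$ satisfies*
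$$\|\mathbb E\,\Delta\Delta^T\|\le\frac{2\ln2}d.\tag{2.2.1}$$
*Independent copies give two training sets with the same labels and*
$$\frac1n\,\mathbb E\|X-X'\|^2\le\frac{2\ln2}d+\frac{C\ln N}{\sqrt n}.\tag{2.2.2}$$
*Conversely, for $N>d$ there is a teacher for which the left side of (2.2.2) is at least $1/(30(d+1))$. This holds for every second teacher depending on $d$ linear forms and every coupling with equal labels.*

Talagrand's inequality [14] is used in the following form. If $\nu$ has density $h$ with respect to a standard Gaussian measure, then $x\sim\nu$ can be coupled to a standard Gaussian $z$ so that $\mathbb E|x-z|^2\le2\int\ln h\,d\nu$. In one dimension the increasing map achieves this.

*Proof.* *Step 1: a coupling for each basis.* Fix an orthonormal basis $u_1,u_2,\dots$ of $V^\perp$ and put $x_i=u_i\cdot\xi$. Let $\mathcal G_i$ be generated by $P_V\xi,x_1,\dots,x_i$, and let $\mathcal F_i$ be generated by $\mathcal G_i$ and $\tau$. Let $p_i$ be $\mathbb P(\tau=s\mid\mathcal G_i)$ evaluated at $s=\tau$.

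By Bayes' rule, the law of $x_i$ given $\mathcal F_{i-1}$ has density $p_i/p_{i-1}$ with respect to the standard Gaussian. Let $z_i$ be the image of $x_i$ under the increasing map that carries this law to the standard Gaussian. Then $z_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. So the $z_i$ are independent standard Gaussians, independent of $(P_V\xi,\tau)$. With
$$\xi'=P_V\xi+\sum_iz_iu_i,$$
the pair $(\xi',\tau)$ is an example of $f_V$. For $\Delta_i=x_i-z_i$, Talagrand's inequality gives
$$\mathbb E[\Delta_i^2\mid\mathcal F_{i-1}]\le2\,\mathbb E[\ln(p_i/p_{i-1})\mid\mathcal F_{i-1}].\tag{2.2.3}$$
Summing and using (2.2),
$$\sum_{i\le j}\mathbb E\Delta_i^2\le2I(\tau;x_1,\dots,x_j\mid P_V\xi)\le2\theta j.\tag{2.2.4}$$

*Step 2: a fourth moment.* Put $Y=\max_i\ln(1/p_i)$. For each $s=\pm1$, stop at the first $i$ with $\mathbb P(\tau=s\mid\mathcal G_i)\le e^{-t}$. The probability that this happens and $\tau=s$ is at most $e^{-t}$. Hence $\mathbb P(Y\ge t)\le2e^{-t}$.

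By (2.2.3) and $p_j\le1$, we have $\mathbb E[\sum_{j>i}\Delta_j^2\mid\mathcal F_i]\le2\ln(1/p_i)$. Therefore
$$\mathbb E|\Delta|^4=\mathbb E\Big[\sum_i\Delta_i^4+2\sum_i\Delta_i^2\sum_{j>i}\Delta_j^2\Big]\le\mathbb E\Big[|\Delta|^2\big(\max_i\Delta_i^2+4Y\big)\Big].$$
Both $(x_i)$ and $(z_i)$ are standard Gaussian vectors. So the left side is finite and $\mathbb E\max_i\Delta_i^4\le C\ln^2N$. The Cauchy–Schwarz inequality now gives
$$\mathbb E|\Delta|^4\le C\ln^2N.\tag{2.2.5}$$

*Step 3: one coupling for all directions.* Consider all laws of $(\xi,\xi',\tau)$ that have the two required marginals and satisfy $P_V\xi=P_V\xi'$ and (2.2.5). They form a convex, weakly compact set. On this set $\Sigma=\mathbb E\Delta\Delta^T$ is affine, and it is continuous by uniform integrability.

Let $M$ be positive semidefinite on $V^\perp$, with trace one and eigenvalues $m_1\ge m_2\ge\cdots$, followed by zero. Use Step 1 in the eigenbasis of $M$. Summation by parts and (2.2.4) give
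$$\operatorname{tr}M\Sigma=\sum_j(m_j-m_{j+1})\sum_{i\le j}\mathbb E\Delta_i^2\le2\theta .$$
By the minimax theorem,
$$\min_\Sigma\|\Sigma\|=\min_\Sigma\max_M\operatorname{tr}M\Sigma=\max_M\min_\Sigma\operatorname{tr}M\Sigma\le2\theta,$$
which is (2.2.1).

For independent copies, $(X-X')^T(X-X')=\sum_\mu\Delta^\mu\Delta^{\mu T}$. Its mean is $n\Sigma$, and its mean square Frobenius distance from $n\Sigma$ is at most $n\,\mathbb E|\Delta|^4$. This proves (2.2.2).

*Step 4: the lower bound.* Let $m=d+1$, $Q=\sum_{i\le m}(\xi_i^2-1)$ and $\tau=\operatorname{sgn}Q$. Since $\mathbb EQ^2=2m$ and $\mathbb EQ^4=12m(m+4)\le60m^2$, Hölder's inequality gives $\mathbb E|Q|\ge\sqrt{2m/15}$.

Choose a unit vector $u$, supported on the first $m$ coordinates, that is orthogonal to the $d$ forms of the second teacher. Then $u\cdot\xi'$ is independent of $\tau$. By rotation symmetry in the first $m$ coordinates,
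$$\frac{\mathbb E|Q|}m=\mathbb E\,\tau\big[(u\cdot\xi)^2-(u\cdot\xi')^2\big]\le2\big(\mathbb E(u\cdot\Delta)^2\big)^{1/2}.$$
Thus $\mathbb E(u\cdot\Delta^\mu)^2\ge1/(30m)$ in every row. Finally, $\|X-X'\|^2\ge\sum_\mu(u\cdot\Delta^\mu)^2$. ∎

The coupling does not refer to any student. For a first-layer matrix $W$ of any width,
$$\sum_\mu|W\xi^\mu-W\xi'^\mu|^2\le\|W\|_F^2\,\|X-X'\|^2,$$
even if $W$ is chosen after the data are seen.

### 2.3. Binary and Other Inputs

Call an input distribution *admissible* if it is uniform on $\{\pm1\}^N$, or if it is centered and is the image of a standard Gaussian vector, of any dimension, under a 1-Lipschitz map. After centering and scaling, the second case includes inputs produced by Lipschitz generative networks.

For two teachers with the same input distribution, define
$$D(f,f')=\sup_{w,b}\ \tfrac12\big|\mathbb E\,(f-f')(\xi)\operatorname{sgn}(w\cdot\xi-b)\big|.\tag{2.3.1}$$
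This is the largest difference between the generalization errors they give to a perceptron with a threshold.

**Theorem 3.** *For every $\varepsilon>0$ there is $D_0>0$, depending only on $\varepsilon$, with the following property. If the inputs are admissible and $D(f,f')\le D_0$, then examples $(\xi,\tau)$ of $f$ and $(\xi',\tau')$ of $f'$ can be coupled so that $\Delta=\xi-\xi'$ satisfies*
$$\mathbb P(\tau\ne\tau')+\|\mathbb E\,\Delta\Delta^T\|\le\varepsilon.\tag{2.3.2}$$
*For $n$ independent copies,*
$$\mathbb E\sup_{|w|=1}\frac1n\sum_\mu|w\cdot\Delta^\mu|\le\sqrt\varepsilon\,\big(1+2\sqrt{N/n}\big).\tag{2.3.3}$$

The proof is given in appendix A.

With perceptrons as units, Theorem 1 gives $D(f,f_S)\le d^{-1/2}$. So (2.3.2) holds between any teacher and a noisy function of $d(\varepsilon)$ perceptrons. This includes every Boolean function of $N$ uniform bits.

For standard Gaussian inputs the condition is also necessary. For $|w|=1$, a perceptron can answer differently on $\xi$ and $\xi'$ only if $|w\cdot\xi-b|\le t$ or $|w\cdot\Delta|\ge t$. Hence (2.3.2) implies $D\le\varepsilon+t+\varepsilon/t^2$ for every $t>0$, and so $D\le\varepsilon+2\varepsilon^{1/3}$.

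## 3. Perceptrons and Committee Machines

In this section $N\to\infty$ with $n/N\to\alpha\in(0,\infty)$. The teacher may depend on $N$ in any way. In sections 3.1 and 3.2, $E(w)$ is the number of training errors.

### 3.1. A Perceptron with Ising Weights

**Corollary 1.** *Let the inputs be standard Gaussian or uniform binary, and suppose $D(f,f')\to0$. The training sets can be coupled so that, for the perceptrons $w\in\{\pm N^{-1/2}\}^N$,*
$$\frac1n\max_w|E(w)-E'(w)|\to0\quad\text{in probability}.\tag{3.1.1}$$

*Proof.* Use Theorem 3 with $\varepsilon\to0$, and fix $t>0$. An example is counted differently only if $\tau\ne\tau'$, or $|w\cdot\Delta|\ge t$, or $|w\cdot\xi|\le t$. By (2.3.2) and (2.3.3), the first two cases cover $o(n)$ examples, uniformly in $w$.

For large $N$ the third case has probability at most $t$ for each $w$. So the probability that some $w$ has $sn$ or more such examples is at most $2^N2^nt^{sn}$. For any $s>0$ this tends to zero if $t$ is small enough. ∎

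The high temperature limit used in [1, 2] involves the teacher only through generalization errors. Corollary 1 shows that these errors, taken over all perceptrons with thresholds, also determine the whole energy landscape. This holds whether or not replica symmetry is broken.

### 3.2. The Tree Committee Machine

Divide the inputs into $K$ equal receptive fields, with $K$ odd. A student has a normalized Ising vector $w_k$ on each field. Its hidden fields are $h_k=w_k\cdot\xi$, and its output is $\sigma(h)=\operatorname{sgn}\sum_k\operatorname{sgn}h_k$.

Take the students themselves as units, so that $r=1$. Then (2.1.2) replaces any teacher by a noisy function of $d$ such machines, at all temperatures and uniformly in $K$. For Gaussian inputs the landscapes can be coupled as well.

**Corollary 2.** *Let the inputs be standard Gaussian, let $K\ln^2N=o(N)$, and let $d\to\infty$ arbitrarily slowly. Every teacher has a reduced teacher using at most $Kd$ linear forms, each supported on one receptive field, and a coupling for which (3.1.1) holds over all $2^N$ tree students.*

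*Proof.* Apply Lemma 1, with $Kd$ in place of $d$, to the forms supported on a single field. In Step 3 of the proof of Theorem 2, allow only matrices $M$ that are block diagonal with respect to the fields. Their eigenvectors can be chosen among the units, so (2.2.4) applies. The minimax argument then bounds the norm of every diagonal block of $\Sigma$ by $2\ln2/(Kd)$.

Let $X_k$ contain the columns of field $k$. Apply the Frobenius estimate to each block, and use (2.2.5) and the Cauchy–Schwarz inequality:
$$\mathbb E\sum_k\|X_k-X_k'\|^2\le\frac{2n\ln2}d+C\sqrt{nK}\ln N=o(n).$$
Hence $\max_w\sum_\mu|h^\mu-h'^\mu|=o(n)$ in probability.

For small $t>0$ put $\sigma_t(h)=\mathbb E_g\,\sigma(h\cos t+g\sin t)$, with $g$ standard Gaussian. Gaussian integration by parts shows that $\sigma_t$ is $(\cot t)$-Lipschitz. For standard Gaussian $h$, this perturbation flips each hidden sign independently with probability $t/\pi$. Flipping bits with probability $p$ changes their majority with probability at most $C\sqrt p$, for any number of bits [16].

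So $\chi=|\sigma-\sigma_t|/2\in[0,1]$ has mean at most $\eta=C\sqrt t<1$, and convexity gives $\mathbb E\,\eta^{-\chi}\le2$. Therefore
$$\mathbb P\Big(\max_w\sum_\mu\chi(h^\mu)\ge sn\Big)\le2^N2^n\eta^{sn},$$
and the same holds for $h'$. Given $s>0$, choose $t$ so that this tends to zero. Then, with probability tending to one,
$$\max_w|E-E'|\le2sn+\tfrac12\cot t\,\max_w\sum_\mu|h^\mu-h'^\mu|\le3sn.\qquad∎$$

The reduced teacher can sometimes be identified explicitly. Let the *teacher* be the noisy committee of [1], on Gaussian inputs:
$$\tau=\operatorname{sgn}\big(\gamma H+\sqrt{1-\gamma^2}\,\eta_0\big),\qquad H=\frac1{\sqrt K}\sum_ks_k,\qquad s_k=\operatorname{sgn}\big(\delta\,v_k\cdot\xi+\sqrt{1-\delta^2}\,\eta_k\big).$$
The $v_k$ are normalized Ising vectors on the receptive fields, and the $\eta$'s are independent standard Gaussians. Put $v=K^{-1/2}\sum_kv_k$, which is again a normalized Ising vector, and $c=\delta\sqrt{2/\pi}$.

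For a unit vector $w$ let $a_k=w\cdot v_k$. For fixed $t$ and $t'$,
$$\mathbb E\,e^{its_k/\sqrt K+it'a_kv_k\cdot\xi}=e^{-t'^2a_k^2/2}\Big[1-\frac{t^2}{2K}-\frac{tt'ca_k}{\sqrt K}+O\Big(\frac{a_k^2}{\sqrt K}+K^{-3/2}\Big)\Big].$$
Multiply over $k$ and use $\sum_ka_k^2\le1$. As $K\to\infty$, the pair $(H,w\cdot\xi)$ is asymptotically Gaussian with unit variances and covariance $c\,w\cdot v$, uniformly in $w$. Hence $D(f,f')\to0$ for the noisy perceptron
$$\tau'=\operatorname{sgn}\big(\gamma_e\,v\cdot\xi+\sqrt{1-\gamma_e^2}\,\eta_0\big),\qquad\gamma_e=\gamma\delta\sqrt{2/\pi}.\tag{3.2.1}$$
By Corollary 1, an Ising perceptron taught by a wide committee has, up to $o(n)$, the energy landscape of section 2 of [1] with noise parameter $\gamma_e$.

### 3.3. A Perceptron with Continuous Weights

For convex training the reduced problem can be solved, and the subspace $V$ drops out of the answer.

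Let $\ell\ge0$ be convex and 1-Lipschitz, and differentiable at $0$ with $\ell'(0)<0$. The logistic and hinge losses qualify. For fixed $\lambda>0$, let $\hat w$ minimize
$$R(w)=\frac1n\sum_\mu\ell(\tau^\mu w\cdot\xi^\mu)+\frac\lambda2|w|^2 .$$
Let $Z$ be a standard Gaussian independent of $(\xi,\tau)$. For $v\in\mathbb R^N$ and $s\ge0$ define
$$\Psi(v,s)=\frac\lambda2(|v|^2+s^2)+\inf_{\mathbb EU^2\le s^2/\alpha}\mathbb E\,\ell(\tau v\cdot\xi+sZ+U),\tag{3.3.1}$$
where the random variable $U$ may depend on $(\xi,\tau,Z)$. The infimum is jointly convex in $(v,s)$. So $\Psi$ is $\lambda$-strongly convex and has a unique minimizer $(v_*,s_*)$. Also define
$$\Lambda=\inf_{v\in\mathbb R^N}\mathbb E\,(Z-\tau v\cdot\xi)_+^2 .\tag{3.3.2}$$

**Theorem 4.** *Let the inputs be standard Gaussian and the teachers arbitrary.*

*(a) In probability, $R(\hat w)-\Psi(v_*,s_*)\to0$, and the classification error on a new example satisfies*
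$$\epsilon_g(\hat w)-\mathbb P(\tau v_*\cdot\xi+s_*Z<0)\to0 .$$

*(b) The probability that some $w$ satisfies $\tau^\mu w\cdot\xi^\mu>0$ for all $\mu$ tends to one if $\limsup\alpha\Lambda<1$. It tends to zero if $\liminf\alpha\Lambda>1$.*

The proof is given in appendix B.

The critical capacity is thus $\alpha_c=1/\Lambda$ for every teacher. Random labels give $\Lambda=1/2$, which is Cover's value $\alpha_c=2$ [17]. A logistic teacher gives the threshold of Candès and Sur [4] without intercept. For a teacher depending on one projection, formulas like those in (a) are known [18].

## 4. Summary

The identification in [1] of a larger teacher with noise has been extended to all teachers with binary output. The price is that the noisy teacher has $d$ units instead of one, with an error that vanishes as $d$ grows.

For arbitrary inputs the equivalence holds for free energies. For Gaussian inputs it holds for the training sets in operator norm, at the optimal rate $\sqrt{n/d}$. For binary and other admissible inputs it holds in the weaker sense (2.3.3), for which no explicit rate was derived.

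With Gaussian inputs, this gave the capacity and the convex learning curves of the continuous perceptron for every teacher. For Ising weights the reduced models were not solved, and the replica predictions of [1] are neither used nor proved here.

## A. The Coupling for Admissible Inputs

Let $P$ be an admissible input law. For unit vectors $u$ we have $\mathbb E(u\cdot\xi)^2\le1$ and $\mathbb E(u\cdot\xi)^4\le C$. For Lipschitz images this follows from the Gaussian Poincaré inequality, and for binary inputs it is immediate. By Minkowski's inequality, for any coupling of two copies of $P$ and any $M\succeq0$,
$$\mathbb E\,\Delta^TM\Delta\le4\operatorname{tr}M,\qquad\mathbb E(\Delta^TM\Delta)^2\le C(\operatorname{tr}M)^2.\tag{A.1}$$

**Lemma 2.** *For $p,\eta\in(0,1)$ there is $\kappa=\kappa(p,\eta)>0$ with the following property. Let $\nu\le P/p$ be a probability measure, and let $M\succeq0$ have $\operatorname{tr}M\le1$ and $\|M\|\le\kappa$. Then $\nu$ and $P$ have a coupling with $\mathbb E\,\Delta^TM\Delta\le\eta$.*

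*Proof.* Write $\xi=\psi(g)$ with $g$ standard Gaussian, where $\psi$ is either 1-Lipschitz or the coordinatewise sign. Let $\tilde g$ have density $(d\nu/dP)\circ\psi\le1/p$ with respect to the Gaussian, so that $\psi(\tilde g)\sim\nu$. Talagrand's inequality gives a coupling with $\mathbb E|g-\tilde g|^2\le2\ln(1/p)$. In the Lipschitz case the cost is at most $2\kappa\ln(1/p)$.

In the binary case write $\operatorname{sgn}x=\psi_L(x)+e(x)$, where $\psi_L(x)$ is $Lx$ clipped to $[-1,1]$. The coordinates of $e(g)$ are independent, centered and bounded by one, with variance at most $1/L$. So $e(g)^TMe(g)$ has mean at most $1/L$ and variance at most $2\operatorname{tr}M^2\le2\kappa$. With $\tilde g$ in place of $g$ its mean is therefore at most $1/L+\sqrt{2\kappa/p}$. The total cost is at most
$$3\Big[2L^2\kappa\ln(1/p)+2/L+\sqrt{2\kappa/p}\Big].$$
Choose $L$ large and then $\kappa$ small. ∎

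*Proof of Theorem 3.* The minimax argument of section 2.2 applies to $\mathbb P(\tau\ne\tau')+\operatorname{tr}M\Sigma$. So it suffices to make this quantity at most $\varepsilon$ for each fixed $M\succeq0$ of trace one.

*Step 1: constants.* Fix a small $\eta>0$. For each $k$ choose smooth functions $\varphi_1,\dots,\varphi_{m(k)}\ge0$ on $\mathbb R^k$, each with support of diameter at most $\eta$. Their sum should be at most one everywhere, and equal to one on the ball of radius $\sqrt{k/\eta}$. Put $p(k)=\eta/m(k)$ and
$$k_0=1,\qquad k_{j+1}=k_j+\lceil1/\kappa(p(k_j),\eta)\rceil,\qquad J=\lceil1/\eta\rceil.$$
These choices depend only on $\eta$. If $N<k_J$, append zero coordinates to $\xi$.

*Step 2: splitting $M$.* Order the eigenvalues of $M$ decreasingly. For some $j<J$, those with index in $(k_j,k_{j+1}]$ sum to at most $\eta$. Put $k=k_j$, $m=m(k)$ and $p=p(k)$. Split $M=M_1+M_2+M_3$ according to the indices up to $k$, those in $(k,k_{j+1}]$, and the rest. Then
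$$\operatorname{tr}M_2\le\eta,\qquad\|M_3\|\le1/k_{j+1}\le\kappa(p,\eta).$$
Regard each $\varphi_c$ as a function of the first $k$ eigencoordinates of $\xi$. By Markov's inequality, $\mathbb E(1-\sum_c\varphi_c)\le\eta$.

*Step 3: comparing masses.* For $s=\pm1$ let $\nu_s=\frac12(1+sf)P$ and $\nu_s'=\frac12(1+sf')P$. The signed measure $\nu_s-\nu_s'$ has total mass at most $D$ in absolute value. For a unit vector $u$ and $b>0$, its mass on $\{u\cdot\xi>b\}$ is at most $\min(D,b^{-2})$ in absolute value. Integrating the identity
$$e^{ity}=1+it\int_0^\infty\big(e^{itb}\,1_{y>b}-e^{-itb}\,1_{-y>b}\big)\,db$$
therefore gives
$$\Big|\int e^{itu\cdot\xi}\,d(\nu_s-\nu_s')\Big|\le D+4|t|\sqrt D .$$
Only finitely many functions $\varphi_c$ can occur, and each is smooth with compact support. By Fourier inversion there is $D_0$, depending only on $\eta$, such that for $D\le D_0$ the masses of $\varphi_c\nu_s$ and $\varphi_c\nu_s'$ differ by at most $p$, for all $s$ and $c$.

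*Step 4: matching.* Consider a pair $(s,c)$ for which both masses are at least $p$. After normalization both measures are bounded by $P/p$. Apply Lemma 2 to each and glue the two couplings along $P$. This couples them with $\mathbb E\,\Delta^TM_3\Delta\le4\eta$. Both points lie in the support of $\varphi_c$, so $\Delta^TM_1\Delta\le\eta^2$. Give this coupling the smaller of the two masses, and give both examples the label $s$.

Each of the $2m$ pairs $(s,c)$, whether matched or not, leaves mass at most $2p$. So the unmatched mass is at most $\eta+4mp=5\eta$. Couple the two remainders arbitrarily. Apply the first bound of (A.1) to $M_2$, and the second, with the Cauchy–Schwarz inequality, to the remainder. This gives
$$\mathbb P(\tau\ne\tau')+\mathbb E\,\Delta^TM\Delta\le5\eta+\eta^2+4\eta+4\eta+C\sqrt\eta.$$
For small $\eta$ this is at most $\varepsilon$, which proves (2.3.2).

Finally, symmetrization and the contraction principle [19] bound the left side of (2.3.3) by
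$$\sup_{|w|=1}\mathbb E|w\cdot\Delta|+\frac2n\,\mathbb E\Big|\sum_\mu\pm\Delta^\mu\Big|\le\sqrt\varepsilon+2\sqrt{N\varepsilon/n},$$
where the signs are independent and uniform. ∎

## B. Asymptotics

The Gaussian min-max theorem is used in the form given in [20]. Let $G$, $g$, $h$ have independent standard Gaussian entries. For compact ranges of $y$ and $a$, and continuous $\psi$, put
$$\Phi=\min_y\max_a\big[a^TGy+\psi(y,a)\big],\qquad\phi=\min_y\max_a\big[|y|\,g\cdot a+|a|\,h\cdot y+\psi(y,a)\big].$$
Then $\mathbb P(\Phi<c)\le2\,\mathbb P(\phi\le c)$. If the ranges are convex and $\psi$ is convex-concave, then also $\mathbb P(\Phi>c)\le2\,\mathbb P(\phi\ge c)$.

Use the coupling of Theorem 2. Write $o(1)$ for quantities that tend to zero in probability when first $N\to\infty$ and then $d\to\infty$. Let $A$ and $A'$ have rows $\tau^\mu\xi^\mu$ and $\tau^\mu\xi'^\mu$. Then
$$\|A-A'\|=o(1)\sqrt n,\qquad A'(v+y)=Bv+Gy\quad(v\in V,\ y\in V^\perp),\tag{B.1}$$
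where $G$ is standard Gaussian and independent of $B$. Also $\|A'\|=O(\sqrt n)$ with probability tending to one. The estimates below for fixed $v\in V$ and $s=|y|$ therefore extend, by a finite net in dimension at most $d+1$, uniformly to bounded sets.

*Proof of Theorem 4(a).* For a law $\nu$ on $\mathbb R$ put
$$\mathcal M(\nu,t)=\inf\{\mathbb E\,\ell(Y+U):Y\sim\nu,\ \mathbb EU^2\le t^2\}.$$
By Jensen's inequality, $U$ may be taken to be a function of $Y$. The function $\mathcal M$ is 1-Lipschitz in $t$, and in $\nu$ for the Wasserstein distance $W_1$. Let $\nu_{v,s}$ be the law of $\tau v\cdot\xi+sZ$.

Fix $v\in V$ and $s\ge0$, and put $L(y)=n^{-1}\sum_\mu\ell((Bv+Gy)_\mu)$. We first show that
$$\min_{|y|\le s}L(y)-o(1)\le\mathcal M(\nu_{v,s},s/\sqrt\alpha)\le\min_{|y|=s}L(y)+o(1).\tag{B.2}$$
Continuing $\ell$ affinely outside $[-T,T]$ changes $\ell(x)$ by at most $x^2/T$. So in proving (B.2) we may assume that $\ell(x)=\max_a(ax-\ell^*(a))$, with $\ell^*$ convex and continuous on a compact interval.

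Apply the min-max theorem conditionally on $B$. On the sphere $|y|=s$, the auxiliary problem is minimized at $y=-sh/|h|$, a point that also belongs to the ball. Its value there is
$$\frac1n\max_a\Big[a\cdot(Bv+sg)-s|h||a|-\sum_\mu\ell^*(a_\mu)\Big]=\mathcal M(\hat\nu,s|h|/\sqrt n),$$
where $\hat\nu$ is the empirical law of the entries of $Bv+sg$. The equality follows by writing $-s|h||a|=\min_{|U|\le s|h|}a\cdot U$ and exchanging minimum and maximum. The entries are independent with law $\nu_{v,s}$, which has Gaussian tails uniformly in the teacher. So $W_1(\hat\nu,\nu_{v,s})\to0$. Since $|h|^2/n\to1/\alpha$, (B.2) follows.

Let $R'$ and $\Psi'$ belong to the reduced teacher. The minimizers of $R$, $R'$, $\Psi$ and $\Psi'$ all have squared norm at most $2\ell(0)/\lambda$. On that ball $R-R'=o(1)$ and $\Psi-\Psi'=o(1)$ uniformly, by (B.1) and (2.2.1). Define
$$\Pi(v,s)=\Big(P_Vv,\ \sqrt{s^2+|v-P_Vv|^2}\Big).$$
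This map preserves the norm and the law of $\tau v\cdot\xi'+sZ$, and it does not decrease $s$. So $\Psi'\circ\Pi\le\Psi'$, and the minimizer of $\Psi'$ has $v\in V$.

With $\hat x=\Pi(\hat w,0)$, the two sides of (B.2) give
$$\Psi(\hat x)\le R(\hat w)+o(1)\le\min R'+o(1)\le\min\Psi+o(1).$$
This proves the first claim. Strong convexity gives $|\hat x-(v_*,s_*)|=o(1)$. On a new example $\tau\hat w\cdot\xi'$ has law $\nu_{\hat x}$. By (2.2.1), the law of $\tau\hat w\cdot\xi$ is therefore within $o(1)$ of $\nu_{v_*,s_*}$ in $W_1$.

Taking $U=s/\sqrt\alpha$ with $s$ small, and using $\ell'(0)<0$, shows that $\min\Psi$ is below $\Psi(0,0)=\ell(0)$ by an amount independent of the teacher. Since $\Psi$ is uniformly Lipschitz on the ball, $|v_*|^2+s_*^2$ is bounded away from zero. Now $\nu_{v_*,s_*}$ is the law of $\tau(v_*\cdot\xi+s_*Z)$, so it has a uniformly bounded density. Closeness in $W_1$ then gives closeness of the error probabilities. ∎

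*Proof of Theorem 4(b).* Write $x_-=\max(-x,0)$ and
$$J(v,s)=\big(\mathbb E(\tau v\cdot\xi+sZ)_-^2\big)^{1/2},$$
so that $\Lambda=\inf_vJ(v,1)^2$. For a unit vector $u$,
$$\mathbb E\,(t|u\cdot\xi|+Z)_-^2\le C/t.\tag{B.3}$$
The positive constants $c,c_1,c_2$ and $t$ below do not depend on $N$ or $d$.

*Below capacity.* Shortening a vector $v$ to length $t$ increases $J(v,1)^2$ by at most $C/t$. Indeed, the integrand does not increase where $\tau v\cdot\xi\le0$, and (B.3) covers the rest. So for large $N$ there is $v$ with $|v|\le t$ and $J(v,1)\le\alpha^{-1/2}-c$. By (2.2.1) and Jensen's inequality, $J(P_Vv,1)\le J(v,1)+o(1)$.

Put $b=BP_Vv$. Apply the min-max theorem to $G^T$, minimizing over unit vectors $a\ge0$. For all such $a$,
$$\sqrt{1+t^2}\,|A'^Ta|\ge a\cdot b+|G^Ta|\ge(c-o(1))\sqrt n,$$
because the auxiliary value is at least $|h|-|(b+g)_-|$. By (B.1), with probability tending to one there is no nonzero $a\ge0$ with $A^Ta=0$. The separating hyperplane theorem then gives $w$ with $Aw>0$.

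*Above capacity.* Here $\sqrt{\alpha\Lambda}\ge1+c$ for large $N$. We first bound $J$ from below on the unit sphere.

For a unit vector $u$ let $j=J(u,0)$. Splitting at $|u\cdot\xi|=j^{2/3}$ gives $\mathbb P(\tau u\cdot\xi<0)\le2j^{2/3}$. With (B.3),
$$1/\alpha\le J(tu,1)^2\le C/t+2t^2j^2+4j^{2/3}.$$
Taking $t=2C\alpha$ shows that $j\ge c_1$. By Jensen's inequality and homogeneity, $J(v,s)\ge\max(c_1|v|,s\sqrt\Lambda)$. Hence, for $|v|^2+s^2=1$,
$$J(v,s)-\frac s{\sqrt\alpha}\ge\frac c{1+c}\,J(v,s)\ge c_2 .$$

Now use $|x_-|=\max\{a\cdot x:a\le0,\ |a|\le1\}$. For fixed $v\in V$ and $s$, the auxiliary value for $\min_{|y|=s}|(Bv+Gy)_-|$ is at least
$$|(Bv+sg)_-|-s|h|=\big(J(v,s)-s/\sqrt\alpha+o(1)\big)\sqrt n .$$
The min-max theorem, a finite net and (B.1) give $\min_{|w|=1}|(Aw)_-|\ge(c_2-o(1))\sqrt n$. So with probability tending to one no separating vector exists. ∎
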